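# SUPERLINEAR BLACK-BOX CONVEX MINIMIZATION UNDER PROTO-DIFFERENTIABILITY CONDITIONS, AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite convex function $f$ on $\mathbb R^n$ is known only through an oracle giving its value and one subgradient. A single deterministic method is shown to converge R-superlinearly, with all oracle calls counted, under two conditions at the minimizer $\bar x$. The first is quadratic growth. The second is proto-differentiability of $\partial f$, with the largest possible domain, relative to a somewhere dense subset of $\partial f(\bar x)$. For an arbitrary finite convex function, the second condition holds at almost every point of each singular stratum. It cannot be replaced by the same requirement relative to the subgradient $0$ alone, even in its strict form: no deterministic method is superlinear on that class. The positive result rests on a theorem about all Lipschitz convex functions. In fixed dimension, if a linear perturbation of fixed small size is tolerated, accuracy $\eta$ costs $O(\log(1/\eta)/\log\log(1/\eta))$ calls, and this order is optimal for deterministic methods.

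**Keywords:** Proto-differentiability, subgradient multifunctions, oracle complexity, superlinear convergence, nonsmooth optimization.

## 1. Introduction

In black-box convex minimization one chooses points one after another and learns, at each of them, the value of $f$ and a subgradient over which one has no control. In fixed dimension, the worst-case number of calls needed for accuracy $\eta$ has order $\log(1/\eta)$ [2]. We say that a method is *superlinear* on $f$ if the best point $x_k$ among its first $k$ queries satisfies

$$[f(x_k)-\min f]^{1/k}\to0. \tag{1.1}$$

Which nonsmooth functions permit this is an old question, whose history is told in [3].

Lemaréchal and Mifflin [4] treated one variable. In several variables, Lemaréchal, Oustry and Sagastizábal [5] obtained a superlinear conceptual algorithm from the existence of a "$\mathcal U$-Hessian". The bundle method of Mifflin and Sagastizábal [6] is superlinear in its serious steps, with the intervening calls left uncounted. Lewis and Wylie [7] count all calls, for nondegenerate finite maxima and with a Hessian oracle. Gebken and Ulbrich [8] use higher-order cutting-plane models and obtain a rate in calls when the inner loops have bounded length. With first-order information, Charisopoulos and Davis [9] are superlinear at sharp minima of known value, and Davis and Jiang [10] are nearly linear under quadratic growth and an active manifold structure.

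Rockafellar [1] introduced proto-differentiability as a substitute for a strict kind of differentiability that fails at the corners of graphs. He verified it at every point of the graph for polyhedral variational inequalities, and he ended by asking what further estimates proto-derivatives can yield. Our purpose is to show that his distinction bears directly on (1.1).

Assume quadratic growth at $\bar x$, and let $U$ be the subspace orthogonal to $\partial f(\bar x)$. Suppose that proto-derivatives of $\partial f$ at $\bar x$ exist and have domain $U$, relative to a somewhere dense set of subgradients. Then one method, independent of $f$, achieves (1.1) (Theorem 4.2). No smooth representation, manifold, algebraic structure or strict complementarity is assumed.

The derivative condition is so weak that every finite convex function satisfies it at $\mathcal H^{n-k}$-almost every point where the subdifferential has dimension $k$ (Theorem 6.1). In contrast, *strict* proto-differentiability at the single pair $(\bar x,0)$ is insufficient for every deterministic method. This remains so with domain $U$, strong convexity and strict complementarity (Theorem 5.1).

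Our hypothesis concerns an arbitrarily small piece of the graph of $\partial f$, and the oracle may never return a subgradient from that piece. Section 3 overcomes this by computing points of the piece at sublogarithmic cost.

All the results concern numbers of oracle calls. The constants are large, and we make no claim of practical efficiency.

## 2. Proto-derivatives and Parabolic Rescaling.

Let $f:\mathbb R^n\to\mathbb R$ be convex. The multifunction $\partial f$ is *proto-differentiable* at $x$ relative to $v\in\partial f(x)$ if the graphs of
$$w\mapsto[\partial f(x+\tau w)-v]/\tau$$
converge as $\tau\downarrow0$. The limit $(\partial f)'_{x,v}$ is monotone, and its graph is a cone. The property is *strict* if the contingent and Clarke tangent cones to $\operatorname{gph}\partial f$ at $(x,v)$ coincide [1, Proposition 2.7].

Given $\bar x$, let $V$ be the subspace parallel to the affine hull of $\partial f(\bar x)$, and let $U=V^\perp$. The orthogonal projectors are $P_U$ and $P_V$, and the closed unit ball is $B$.

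**Definition 2.1.** Conditions (A) and (B) at $\bar x$ are the following.

(A) For some $\alpha>0$, one has $f(x)\ge f(\bar x)+\alpha|x-\bar x|^2$ near $\bar x$.

(B) There is a nonempty set $S\subset\partial f(\bar x)$, open in the affine hull of $\partial f(\bar x)$, such that for all $v$ in a dense subset of $S$ the proto-derivative $(\partial f)'_{\bar x,v}$ exists and has domain $U$.

Both conditions are assumed in this section. In particular $0\in\partial f(\bar x)\subset V$. Write $w=u+y$ with $u\in U$, $y\in V$, and set

$$A_t=\sqrt t\,P_U+tP_V,\qquad g_t(w)=[f(\bar x+A_tw)-f(\bar x)]/t. \tag{2.1}$$

This is the scaling of the parabolic derivatives of Ben-Tal and Zowe [11], but here $g_t$ need not converge. A locally uniform limit of $g_t$ along a sequence $t\downarrow0$ will be called a *cluster function*.

We shall use a standard fact [12, Chapter 7]. If finite convex functions converge locally uniformly to a function with bounded level sets, their minimum values converge. Their minimizers eventually exist, stay bounded, and cluster only at minimizers of the limit.

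**Proposition 2.2.** *There is a $\beta$ such that, on any bounded set and for $t$ small enough,*

$$0\le g_t(u+y)\le\beta(|u|^2+|y|). \tag{2.2}$$

*Thus the $g_t$ are eventually equi-Lipschitzian on bounded sets, and every sequence $t\downarrow0$ has a subsequence giving a cluster function. For each $v\in S$ there is an $a>0$ such that every cluster function $g$ satisfies*

$$g(u+y)\ge\alpha|u|^2,\qquad g(u+y)\ge\langle v,y\rangle+a(|u|^2+|y|). \tag{2.3}$$

**Proof.** Take $\bar x=0$ and $f(0)=0$. Fix a $v$ in the dense subset in (B), and let $u\in U$. There are $u_\tau\to u$ and bounded $\xi_\tau$ with $v+\tau\xi_\tau\in\partial f(\tau u_\tau)$. Since $v$ is interior to $\partial f(0)$ in $V$, for some $a'>0$ we have
$$\tau\langle v,u_\tau\rangle+a'\tau|P_Vu_\tau|\le f(\tau u_\tau)\le\langle v+\tau\xi_\tau,\tau u_\tau\rangle .$$
Hence $P_Vu_\tau=O(\tau)$ and $f(\tau u_\tau)=O(\tau^2)$. Local Lipschitz continuity gives $f(\tau P_Uu_\tau)=O(\tau^2)$.

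Let $u$ run through a basis of $U$ and its negatives. For small $\tau$, the convex hull of the vectors $P_Uu_\tau$ contains a fixed ball around $0$ in $U$. Therefore $f(u)=O(|u|^2)$ on $U$, and (2.2) follows by Lipschitz continuity.

The first inequality in (2.3) comes from (A). We also have $g(u+y)\ge\langle v',y\rangle$ for all $v'\in\partial f(0)$. Given $v\in S$, the point $v/(1-\theta)$ is interior to $\partial f(0)$ in $V$ for small $\theta>0$. Averaging the two lower bounds with weights $\theta$ and $1-\theta$ gives the second inequality. □

Put $\Omega=U+S$, which is open in $\mathbb R^n$, and $M=\frac12(I+P_V)$.

**Theorem 2.3.** *The set $\Gamma=\{(w,s)\mid s\in\partial g(w)\cap\Omega\}$ is the same for all cluster functions $g$, and*

$$\langle s,Mw\rangle=g(w)\quad\text{for all }(w,s)\in\Gamma. \tag{2.4}$$

*Consequently, for compact $Z\subset\mathbb R^n\times\Omega$, the quantity $\langle s,Mw\rangle-g_t(w)$ tends to $0$ uniformly on $Z\cap\operatorname{gph}\partial g_t$ as $t\downarrow0$.*

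**Proof.** Following the construction of the $\mathcal U$-Lagrangian in [5], define
$$\Phi_g(u,v)=\inf_{y\in V}\{g(u+y)-\langle v,y\rangle\}.$$
This is convex in $u$ and concave in $v$. For $v\in S$ the infimum is attained, by (2.3), and $\Phi_g(0,v)=0$.

Let $v$ belong to the dense subset in (B), and let $\xi\in U$ be a subgradient of $\Phi_g(\cdot,v)$ at $u$. The function
$$w\mapsto g(w)-\langle\xi+v,w\rangle+\tfrac12|P_Uw-u|^2$$
has bounded level sets, and all its minimizers satisfy $P_Uw=u$. Replace $g$ by $g_t$, along the sequence defining $g$. We obtain bounded minimizers $w_t$ with $P_Uw_t\to u$. Their optimality condition is
$$v+\sqrt t\,(\xi+u-P_Uw_t)\in\partial f(\bar x+A_tw_t).$$
Since $A_tw_t/\sqrt t\to u$, we get $\xi\in(\partial f)'_{\bar x,v}(u)$.

The subdifferential of $\Phi_g(\cdot,v)$ is maximal monotone on $U$. Its graph must therefore equal the monotone cone $\operatorname{gph}(\partial f)'_{\bar x,v}\cap(U\times U)$. A finite convex function is determined by its subdifferential and its value at $0$. Hence $\Phi_g(\cdot,v)$ is independent of $g$ and positively homogeneous of degree two. By continuity in $v$, this holds for all $v\in S$.

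It follows that the conjugate $g^*$ is independent of $g$ on the open set $\Omega$, and so is $\Gamma$. If $(u+y,\xi+v)\in\Gamma$, then $y$ attains the infimum in $\Phi_g(u,v)$, and $\xi$ is a subgradient of $\Phi_g(\cdot,v)$ at $u$. Homogeneity gives

$$\langle\xi,u\rangle=2\Phi_g(u,v)=2[g(u+y)-\langle v,y\rangle], \tag{2.5}$$

which is (2.4). For the last assertion, any violating sequence would have a subsequence converging to a cluster function and a point of $\Gamma$. □

The relation (2.4) is linear in the coefficients of the vector field $Mw$. We show next that finitely many instances of it detect a displacement of $\bar x$ or of $V$.

**Proposition 2.4.** *There are $(\bar w_i,\bar s_i)\in\Gamma$, $i=1,\dots,p$, and constants $C_0$ and $\theta\in(0,1)$ with the following property. Let $P$ be an orthogonal projector, and suppose $\|P-P_V\|$, $|w_i-\bar w_i|$ and $|s_i-\bar s_i|$ are all at most $\theta$. Then*

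$$\|K\|+|b|+|c|\le C_0\max_i|\langle s_i,Kw_i+b\rangle+c| \tag{2.6}$$

*for all $b\in\mathbb R^n$, $c\in\mathbb R$ and matrices $K=PK(I-P)$.*

**Proof.** Suppose $K=P_VKP_U$ and $\langle s,Kw+b\rangle+c=0$ on $\Gamma$. Since $(0,v)\in\Gamma$ for all $v\in S$, we get $c=0$ and $b\in U$.

For each $u\in U$ and $v\in S$ there is a point $(u+y,\xi+v)\in\Gamma$: take a minimizing $y$ and a subgradient $\xi$ of $\Phi_g(\cdot,v)$ at $u$. With $u=b$, formula (2.5) gives
$$2\Phi_g(b,v)=-\langle v,Kb\rangle\quad\text{for }v\in S.$$
A concave function that equals a linear function on an open set is everywhere majorized by it. Thus $\alpha|b|^2\le\Phi_g(b,0)\le0$, and $b=0$. Then $\langle v,Ku\rangle=0$ for all $v\in S$ and $u\in U$, so $K=0$.

By finite dimensionality, finitely many points of $\Gamma$ force the same conclusion. If (2.6) failed for every $C_0$ and $\theta$, normalizing $(K,b,c)$ and passing to the limit would contradict this. □

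## 3. Locating Points of the Graph.

This section uses no differentiability assumption. A call at $z$ for a convex function $h$ yields a *cut* $\ell_z(x)=h(z)+\langle s_z,x-z\rangle$. If $\ell$ is a convex combination of cuts and $h(x)-\ell(x)\le\eta$, then $\nabla\ell$ belongs to the $\eta$-subdifferential $\partial_\eta h(x)$. This says that $x$ minimizes $h-\langle\nabla\ell,\cdot\rangle$ to within $\eta$.

Define the increasing function
$$\Lambda(z)=1+\frac{\log z}{\log(2+\log z)}\qquad(z\ge1).$$

**Theorem 3.1.** *For every $n$, $L>0$ and $\kappa>0$ there are a constant $R$ and a deterministic procedure with the following property. Let $h$ be convex and $L$-Lipschitzian on $\mathbb R^n$, and let $x_0$ and $r_0>\eta>0$ be given with $h(x_0)-\inf h\le r_0$. The procedure returns a queried point $x$ and a convex combination $\ell$ of its cuts such that*

$$|\nabla\ell|\le\kappa,\qquad h(x)-\ell(x)\le\eta. \tag{3.1}$$

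*It makes at most $R\Lambda(r_0/\eta)$ calls, all in $x_0+Rr_0B$.*

Rates of this form arise from a trade-off between slopes and gaps. They are known for one-dimensional procedures, namely Newton's method in fractional programming [13] and the chord algorithm [14].

**Proof.** We may take $L=1$. We use induction on $n$, one call being enough when $n=0$. Let $R'$ be the constant for $n-1$ and $\kappa/2$, and put $D=12(1+R')/\kappa$. Fix a finite $\frac1{16}$-net $Y$ of $DB$ that contains $0$ and a $\frac1{16}$-net of the boundary sphere.

A step starts from $(x,r)$ with $r>\eta$ and $h(x)-\inf h\le r$. It queries all of $x+rY$, and then one of two cases occurs.

*Case 1: some boundary point $z=x+Drd$ of the net has $h(z)\le h(x)+2r$.* The midpoint $y_0$ of $x$ and $z$ has $h(y_0)-\inf h\le3r$. Apply the induction hypothesis to the restriction of $h$ to $y_0+d^\perp$, starting from $(y_0,3r)$. Each query $y$ lies within $3R'r$ of $y_0$, so
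$$\pm\tfrac12Dr\langle s_y,d\rangle\le h(y\pm\tfrac12Drd)-\inf h\le3r+3R'r .$$
Thus $|\langle s_y,d\rangle|\le\kappa/2$. The convex combination returned, when formed with the unrestricted cuts, satisfies (3.1). We stop.

*Case 2: every boundary point $z$ of the net has $h(z)>h(x)+2r$.* Then $h>h(x)+r$ on the whole sphere. Hence $h$ attains its minimum $h_*$, and all minimizers lie inside the ball. Fix one of them, $x_*$, the same for all steps.

Let $m$ be the maximum of the cuts of this step. On the ball we have $0\le h-m\le r/8$, so $m$ too attains its global minimum at a point $x^+$ of the ball. Query $x^+$ and put
$$r^+=h(x^+)-m(x^+)\le r/8 .$$
Some convex combination of the cuts active at $x^+$ is the constant $m(x^+)$. If $r^+\le\eta$, return it with $x^+$. Otherwise continue from $(x^+,r^+)$, which is allowed because $m(x^+)\le h_*$.

The geometric decrease of $r$ proves termination and the assertion about the location of the calls. It remains to count the steps in Case 2.

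At a boundary net point we have $\langle s_z,z-x\rangle>2r$. The net property then gives $\max_z\langle s_z,d\rangle\ge1/D$ for every unit vector $d$. With $e=\max_z[h_*-\ell_z(x_*)]$, the maximum being over the boundary net points, we obtain
$$m(y)\ge h_*-e+|y-x_*|/D\quad\text{for all }y.$$
Since $m(x^+)\le h_*$, it follows that $|x^+-x_*|\le De$ and $r^+\le(D+1)e$.

For unit vectors $d$, let $q(\rho,d)=[h(x_*+\rho d)-h_*]/\rho$. This lies in $[0,1]$, is nondecreasing in $\rho$, and is 1-Lipschitzian in $d$. A boundary net point has the form $z=x_*+\rho d$ with $r\le\rho\le2Dr$, and
$$h_*-\ell_z(x_*)\le h(x_*+2\rho d)-2h(z)+h_*=2\rho\,[q(2\rho,d)-q(\rho,d)].$$
Therefore
$$r^+/r\le4D(D+1)\Delta,\qquad\Delta=\max_d\,[q(4Dr,d)-q(r,d)].$$

The expression in brackets is nonnegative and 2-Lipschitzian in $d$, so its mean over the unit sphere is at least $c_n\Delta^n$. For the successive values $r_j$, the intervals $[r_j,4Dr_j]$ have bounded overlap. By the monotonicity of $q$, the sum of these means is bounded. Thus
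$$\sum_j(r_{j+1}/r_j)^n\le C$$
with $C=C(n,\kappa)$. The arithmetic-geometric mean inequality gives $r_N/r_0\le(C/N)^{N/n}$.

There are accordingly $O(\Lambda(r_0/\eta))$ steps, each of bounded cost. The recursive call occurs at most once and has a cost of the same order. □

**Proposition 3.2.** *Let $n\ge1$, $L=r_0=1$ and $\kappa\le\frac14$. A deterministic procedure that always achieves (3.1) at a queried point within $N$ calls must have $\eta\ge\frac15(8N)^{-N}$. Thus the order in Theorem 3.1 is optimal.*

**Proof.** Functions of one coordinate suffice. Let $x_0=c_0=0$ and $\delta_j=(8N)^{-j}$. On receiving the $j$th query $z_j$, choose $x_j=x_{j-1}\pm\delta_j$ with $|z_j-x_j|\ge\delta_j$, and put $c_j=c_{j-1}+2\delta_j$. Define
$$h_j(x)=c_j+(1-j/2N)|x-x_j|,\qquad 0\le j\le N.$$
Answer with the value and right derivative of $\max_{i\le j}h_i$.

For $i\ge j$ we have $|z_j-x_i|\ge\frac67\delta_j$. Hence, for $j\le i<N$,
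$$h_{i+1}(z_j)-h_i(z_j)\le3\delta_{i+1}-|z_j-x_i|/2N<0 .$$
All answers are therefore correct for $h=\max_{i\le N}h_i$. We have $h(x_N)=c_N$ and $h(x)\ge c_N+\frac12|x-x_N|$, while $h(0)-c_N\le|x_N|\le1$. If $\partial_\eta h(z_j)$ meets $[-\frac14,\frac14]$, then $\eta\ge\frac14|z_j-x_N|\ge\frac15\delta_N$. □

## 4. Superlinear Convergence.

A *state* is a triple $(x,P,t)$, where $P$ is an orthogonal projector and $0<t\le1$. It is *$\delta$-accurate* if

$$|A_t^{-1}(x-\bar x)|\le\delta,\qquad\|P-P_V\|\le\delta\sqrt t. \tag{4.1}$$

A *setting* consists of finitely many rational pairs $(w_i,s_i)$ and positive rationals $L,\kappa,r_0$. Given a setting and a ratio $\lambda\in(0,1)$, a *cycle* transforms a state in three stages.

(a) Query $x$, and put
$$A=\sqrt t\,(I-P)+tP,\qquad h(w)=[f(x+Aw)-f(x)]/t.$$
For each $i$, run the procedure of Theorem 3.1 on $h-\langle s_i,\cdot\rangle$, starting from $w_i$, with parameters $L,\kappa,r_0$ and $\eta=\lambda^4r_0$. Let $\hat w_i$ be the point returned, and let $\hat s_i=s_i+\nabla\ell\in\partial_\eta h(\hat w_i)$.

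(b) Find $b$, $c$ and $K=PK(I-P)$ solving, in the least-squares sense, the linear system

$$\langle\hat s_i,J\hat w_i+b\rangle+c=h(\hat w_i)\ \text{ for all } i,\qquad\text{where }J=\tfrac12(I+P)+K. \tag{4.2}$$

(c) Put $x^+=x-AJ^{-1}b$ and $t^+=\lambda t$. Let $P^+$ be an orthogonal projector nearest in operator norm to $P+2\sqrt t\,(K+K^T)$.

The inverse in (c) always exists, since $J^{-1}=2I-P-2K$. Ties are broken by any fixed rule.

**Proposition 4.1.** *Under (A) and (B), there exist a setting and constants $\delta,\lambda_0\in(0,1)$ and $C_1$ such that the following holds. For each $\lambda\le\lambda_0$ there is a $t(\lambda)>0$ for which the cycle takes every $\delta$-accurate state with $t\le t(\lambda)$ to a $\delta$-accurate state, using at most $C_1\Lambda(1/\lambda)$ calls.*

**Proof.** Take $(\bar w_i,\bar s_i)$ and $\theta$ from Proposition 2.4, reducing $\theta$ so that $\bar s_i+3\theta B\subset\Omega$. For a $\delta$-accurate state put $e=A_t^{-1}(x-\bar x)$ and $T=A_t^{-1}A$. Since $A-A_t=(t-\sqrt t)(P-P_V)$, we have

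$$h(w)=g_t(e+Tw)-g_t(e),\qquad|e|\le\delta,\quad\|T-I\|\le\delta. \tag{4.3}$$

We first choose the setting. By Proposition 2.2, there is an $L$ bounding the subgradients of $h-\langle s,\cdot\rangle$ on $\bar w_i+B$ whenever $|s-\bar s_i|\le1$, $\delta\le\frac12$ and $t$ is small. Take $\kappa\le\theta/2$, and then $r_0\le1$ with $Rr_0\le\theta/2$.

Suppose $\delta\to0$, $t\to0$ and $(w_i,s_i)\to(\bar w_i,\bar s_i)$. By (4.3), along subsequences $h-\langle s_i,\cdot\rangle$ converges to $g-\langle\bar s_i,\cdot\rangle$ for some cluster function $g$. This limit has bounded level sets by (2.3), and $\bar w_i$ minimizes it by Theorem 2.3. The optimality gap of $h-\langle s_i,\cdot\rangle$ at $w_i$ thus tends to $0$.

We can therefore fix rational $w_i,s_i$ within $\theta/2$ of $\bar w_i,\bar s_i$ so that this gap is at most $r_0$ for all sufficiently small $\delta$ and $t$.

Theorem 3.1 applies to the infimal convolution of $h-\langle s_i,\cdot\rangle$ with $L|\cdot|$. That function has the same infimum, and our oracle is valid for it on $\bar w_i+B$, where all the calls occur. This gives the bound on the number of calls, along with
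$$|\hat w_i-\bar w_i|\le\theta,\qquad|\hat s_i-\bar s_i|\le\theta .$$

We next estimate the error in (4.2). Put $\tilde w_i=e+T\hat w_i$ and $\tilde s_i=T^{-T}\hat s_i$, so that $\tilde s_i\in\partial_\eta g_t(\tilde w_i)$. Fix $\delta\le\min\{\theta,\frac12\}$ small enough for the gap estimate, and so that these vectors lie within $2\theta$ of $\bar w_i$ and $\bar s_i$.

The Brøndsted–Rockafellar theorem [15] provides a point of $\operatorname{gph}\partial g_t$ whose components are within $\sqrt\eta\le\lambda^2$ of $\tilde w_i$ and $\tilde s_i$. Suppose $\lambda^2\le\theta$. By Theorem 2.3, there is a $t(\lambda)\le\lambda^4$ such that

$$\langle\tilde s_i,M\tilde w_i\rangle=g_t(\tilde w_i)+O(\lambda^2)\quad\text{for }t\le t(\lambda). \tag{4.4}$$

Here and below, the implied constants do not depend on $\lambda$ or on the state.

Let $w^*=A^{-1}(\bar x-x)=-T^{-1}e$, so that $|w^*|\le1$. Since $M$ commutes with $A_t$, relation (4.4) reads
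$$\langle\hat s_i,A^{-1}MA(\hat w_i-w^*)\rangle-g_t(e)=h(\hat w_i)+O(\lambda^2).$$
Put $E=P_V-P$ and $K^*=PE(I-P)/(2\sqrt t)$, so that $\|K^*\|\le1$. Splitting $E$ into its four blocks relative to $P$ gives
$$A^{-1}MA=J^*+O(\sqrt t),\qquad J^*=\tfrac12(I+P)+K^* .$$
Thus $K^*$, $b^*=-J^*w^*$ and $c^*=-g_t(e)$ solve (4.2) with residual $O(\lambda^2)$. So does the least-squares solution, and (2.6) yields
$$\|K-K^*\|+|b-b^*|=O(\lambda^2).$$

It follows that $J^{-1}b+w^*=O(\lambda^2)$. Since $x^+-\bar x=-A(J^{-1}b+w^*)$, we get
$$|A_{\lambda t}^{-1}(x^+-\bar x)|\le\lambda^{-1}\|T\|\,|J^{-1}b+w^*|=O(\lambda).$$

Finally, the identity $(P+E)^2=P+E$ shows that the two diagonal blocks of $E$ have norm at most $\|E\|^2\le t$. Hence $P_V=P+2\sqrt t\,(K^*+K^{*T})+O(t)$, and
$$\|P^+-P_V\|=O(\lambda^2\sqrt t)=O(\lambda\sqrt{t^+}).$$
The new state is therefore $\delta$-accurate if $\lambda_0$ is small enough. □

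**Theorem 4.2.** *For each $n$ there is a deterministic method, with no input other than the oracle, that has the following property. If $f:\mathbb R^n\to\mathbb R$ is convex and satisfies (A) and (B) at $\bar x$, then, whichever subgradients the oracle returns, the best point $x_k$ among the first $k$ queries satisfies*
$$[f(x_k)-f(\bar x)]^{1/k}\to0,\qquad|x_k-\bar x|^{1/k}\to0 .$$

**Proof.** We remove the unknown data by time-sharing, in the manner of Levin [16]. Enumerate, with index $j$, all triples consisting of a setting, a rational ratio, and an initial state from a fixed countable dense set. Put $\lambda_i=\exp(-\exp(i^3))$ for $i\ge1$.

In epoch $m=1,2,\dots$, the method makes one run for each pair $i,j\le m$. The run starts afresh from the $j$th triple. It performs $m$ cycles with the ratio in that triple, and afterwards uses the ratio $\lambda_i$. It is abandoned when it has made $\lfloor2^m/(ij)^2\rfloor$ calls, or when an instruction is undefined. Epoch $m$ thus costs at most $3\cdot2^m$ calls.

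Given $f$, fix a $j$ whose triple consists of the setting in Proposition 4.1, a ratio $\lambda\le\lambda_0$, and a $\delta$-accurate state with $t\le t(\lambda)$. Fix any $i$ with $\lambda_i\le\lambda_0$.

For large $m$, the first $m$ cycles of run $(i,j)$ use less than half its allowance and bring $t$ below $t(\lambda_i)$. All states of the run are then $\delta$-accurate. Each later cycle lowers $\log t$ by $\exp(i^3)$ and costs at most $2C_1\exp(i^3)/i^3$ calls. For large $m$, the run therefore queries the point $x$ of a state with
$$t\le\exp\big(-i2^m/(8C_1j^2)\big).$$
By (2.2) and (4.1), this point has $f(x)-f(\bar x)\le2\beta t$.

After $k$ calls, the last completed epoch has $2^m\ge k/12$. Consequently
$$\limsup_{k\to\infty}\,[f(x_k)-f(\bar x)]^{1/k}\le\exp\big(-i/(96C_1j^2)\big).$$
Since $i$ can be arbitrarily large, the first assertion follows. Convexity and (A) then give $x_k\to\bar x$ and the second assertion. □

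## 5. Insufficiency of Strict Proto-differentiability.

In the smooth case, a nonsingular Hessian at the solution is enough for superlinear convergence. One might expect a sufficiently good proto-derivative at $(\bar x,0)$ to play the same role. It does not.

**Theorem 5.1.** *There is a $q\in(0,1)$ with the following property. For every deterministic method there is a strongly convex $f:\mathbb R^2\to\mathbb R$, with minimizer $\bar x$ and minimum value $0$, such that*

*(a) $0\in\operatorname{ri}\partial f(\bar x)$;*

*(b) $\partial f$ is strictly proto-differentiable at $\bar x$ relative to $0$, and the proto-derivative has domain $U$;*

*(c) the $k$th query $z_k$ satisfies $f(z_k)\ge q^{2k+2}/24$ for every $k$.*

**Proof.** We construct a convex function $F(\sigma,v)$ on $\mathbb R\times[-1,1]$, extended by $+\infty$, and take
$$f(x,y)=F^*(x,y)+\tfrac12y^2 .$$
The oracles for $f$ and $F^*$ carry the same information.

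Choose a smooth $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-\frac34,\frac34]$. Let $\Theta(\tau)=\tau^4(1+\tau^2)^{-5/4}$ and $\rho_j=q^j$, where $q\le\frac12$. For signs $a_j,d_j$ to be chosen, define

$$F_k(\sigma,v)=\frac{\sigma^2}{2-v^2}+\varepsilon\sum_{j=1}^k\chi\Big(\frac{\sigma v^2}{\rho_j}\Big)\Big[a_j\rho_j\sigma+d_j\rho_j^2\,v\,\Theta\Big(\frac\sigma{\rho_j}\Big)\Big]. \tag{5.1}$$

Constants denoted by $C$ or implied by $O$ are independent of $q$, $k$, $\varepsilon\le1$ and the signs.

*Convexity.* Fix $\rho=\rho_j$ and write
$$\tau=\sigma/\rho,\qquad\mu=\tau v^2,\qquad\gamma=\min\{\tau^2,|\tau|^{-1/2}\}.$$
Then $|\tau^i\Theta^{(i)}(\tau)|\le C\tau^2\gamma$ for $i=0,1,2$. Let $\iota$ be $1$ where $\frac12\le|\mu|\le\frac34$ and $0$ elsewhere. For $T=\rho\sigma\chi(\mu)$ and $W=\rho^2v\Theta(\tau)\chi(\mu)$, differentiation gives
$$|T_{\sigma\sigma}|\le Cv^2\iota,\qquad|T_{\sigma v}|\le C|\sigma v|\iota,\qquad|T_{vv}|\le C\sigma^2\iota,$$
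$$|W_{\sigma\sigma}|\le C|v|\gamma,\qquad|W_{\sigma v}|\le C|\sigma|\gamma,\qquad|W_{vv}|\le C\rho^2\Theta(\tau)|\tau v|\iota\le C\sigma^2\iota .$$
The last inequality uses $|\tau v|=|\tau\mu|^{1/2}$ and $\Theta(\tau)\le|\tau|^{3/2}$.

At each point, $\iota$ is nonzero for at most one $j$, and the sum of the $\gamma$'s over $j$ is at most $C$. Hence $E=F_k-F_0$ satisfies

$$|E_{\sigma\sigma}|\le C\varepsilon|v|,\qquad|E_{\sigma v}|\le C\varepsilon|\sigma|,\qquad|E_{vv}|\le C\varepsilon\sigma^2. \tag{5.2}$$

For $\sigma\ne0$, divide the second row and column of $\nabla^2F_0$ by $\sigma$. The resulting matrix depends only on $v$, has positive diagonal, and has determinant $4/(2-v^2)^3$. It is uniformly positive definite.

We can therefore fix $\varepsilon$ so that every $F_k$ is convex, has positive definite Hessian where $\sigma\ne0$, and satisfies

$$\tfrac12\le(F_k)_{\sigma\sigma}\le3,\qquad F_k(0,v)=0,\qquad(F_k)_\sigma(0,v)=b_k:=\varepsilon\sum_{j\le k}a_j\rho_j. \tag{5.3}$$

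*The limit.* On bounded sets, the $j$th term of (5.1) and its gradient are bounded by a multiple of $\sqrt{\rho_j}$. Thus $F_k$ converges locally in $C^1$ to a convex function $F$. Let $b=\lim b_k$. Conjugating the bounds that follow from (5.3), we get

$$\tfrac16(x-b)^2+|y|\le F^*(x,y)\le(x-b)^2+|y|. \tag{5.4}$$

So $\bar x=(b,0)$, $f(\bar x)=0$ and $\partial f(\bar x)=\{0\}\times[-1,1]$. This proves (a). The conjugate of each $F(\cdot,v)$ is $\frac13$-strongly convex. Hence $F^*(x,y)-x^2/6$ is convex, and $f$ is strongly convex.

By (5.2), the mapping $\nabla F(\sigma,v)-(\sigma,0)$ has Lipschitz constant $O(r)$ on $rB$ for small $r$. Thus $\nabla F$ is strictly differentiable at $0$. The contingent and Clarke tangent cones to $\operatorname{gph}\partial F^*$ at $(\bar x,0)$ are then both equal to
$$\{((\sigma,0),(\sigma,v))\mid\sigma,v\in\mathbb R\}.$$
Adding $y^2/2$ transforms the graph by a linear isomorphism that fixes this subspace. This proves (b).

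*Choice of the signs.* Let $R_k=\{(\sigma,v)\mid|\sigma|v^2<\rho_k\}$. We claim that $q$ can be fixed so small that the following holds. For any earlier signs and any query $z_k=(x,y)$, some choice of $a_k,d_k$ gives a subgradient of $F_k^*$ at $z_k$ lying outside $R_{k+1}$.

Write $\rho=\rho_k$, and choose $a_k$ so that $X=|x-b_k|\ge\varepsilon\rho$. Suppose that the two choices $d_k=\pm1$ both give subgradients $(\sigma_\pm,v_\pm)\in R_{k+1}$. By (5.3), $X/3\le|\sigma_\pm|\le2X$. Hence, for small $q$,
$$|v_\pm|\le\nu:=(3q\rho/X)^{1/2}\le(3q/\varepsilon)^{1/2}<1 .$$

On $R_{k+1}$ all the cutoffs in (5.1) equal $1$, so that
$$F_k=\frac{\sigma^2}{2-v^2}+b_k\sigma+vH_\pm(\sigma),$$
where $|H_\pm'(\sigma)|\le C|\sigma|$ and $H_+(\sigma)-H_-(\sigma)=2\varepsilon\rho^2\Theta(\sigma/\rho)$. The equations $\nabla F_k(\sigma_\pm,v_\pm)=(x,y)$ give in turn
$$\sigma_\pm=x-b_k+O(\nu X),\qquad y=H_\pm(x-b_k)+O(\nu X^2).$$
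Subtracting the two expressions for $y$, we find
$$\varepsilon\,\Theta(X/\rho)\le C\sqrt q\,(X/\rho)^{3/2}.$$
But $\Theta(\tau)/\tau^{3/2}$ has a positive lower bound for $\tau\ge\varepsilon$. This is a contradiction for small $q$, and the claim is proved.

*The answers.* Answer the $k$th query according to $F_k^*$, with a subgradient $\zeta_k=(\sigma_k,v_k)\notin R_{k+1}$. All later terms of (5.1) vanish near $\zeta_k$. Therefore $z_k\in\partial F(\zeta_k)$ and $F^*(z_k)=F_k^*(z_k)$, so the answer is correct for $F^*$. It is the only correct answer, because $F$ is strictly convex near $\zeta_k$.

Since $|\sigma_k|\ge\rho_{k+1}$, the limit of (5.3) gives $|x-b|\ge\rho_{k+1}/2$. Now (c) follows from (5.4). □

In this example $F(\sigma,0)=\frac12\sigma^2+b\sigma$. Together with (5.4), this gives
$$\min_yf(x,y)=\tfrac12(x-b)^2+O(|x-b|^4).$$
A positive definite $\mathcal U$-Hessian in the sense of [5] thus exists. Its existence alone cannot yield a superlinear rate in oracle calls.

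The remaining hypotheses of Theorem 4.2 are needed already in one variable.

**Proposition 5.2.** *Theorem 4.2 becomes false if either (A) or the domain requirement in (B) is omitted.*

**Proof.** For $\gamma=\frac32$ or $\gamma=3$, let $f=F^*$, where
$$F(\sigma)=|\sigma|^\gamma+\varepsilon\sum_{j\ge1}a_j\rho_j^{\gamma-1}\sigma\chi(\sigma/\rho_j).$$
The second derivatives of the summands have disjoint supports. For small $\varepsilon$, both $F$ and its partial sums $F_k$ have second derivatives comparable to $|\sigma|^{\gamma-2}$, uniformly in $q\le\frac12$. Hence $f(x)$ is comparable to $|x-\bar x|^{\gamma/(\gamma-1)}$, where $\bar x=F'(0)$.

Given the $k$th query $x$, choose $a_k$ with $|x-F_k'(0)|\ge\varepsilon\rho_k^{\gamma-1}$. For small $q$, the solution of $F_k'(\sigma)=x$ has $|\sigma|\ge\rho_{k+1}$. Later terms then leave the answer unchanged, and $f(x)\ge c\,q^{\gamma(k+1)}$ with $c>0$.

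For $\gamma=\frac32$ we have $f''(\bar x)=0$, so (B) holds and (A) fails. For $\gamma=3$, (A) holds and $F''(0)=0$. The proto-derivative then exists, but its domain is $\{0\}$, whereas $U=\mathbb R$. □

## 6. Applications in Optimization.

We begin with arbitrary convex functions. Let
$$\Sigma_k=\{x\mid\dim\partial f(x)=k\},\qquad0\le k\le n.$$
This set is countably $(n-k)$-rectifiable, and Alberti [17] established its second-order rectifiability. Its natural measure is the Hausdorff measure $\mathcal H^{n-k}$.

**Theorem 6.1.** *For every convex $f:\mathbb R^n\to\mathbb R$ and every $k$, condition (B) holds at $\mathcal H^{n-k}$-almost every point of $\Sigma_k$.*

**Proof.** We use the following result [18], [12, Theorem 13.40]. If $v\in\partial f(x)$ and the functions
$$\Delta_\tau(w)=[f(x+\tau w)-f(x)-\tau\langle v,w\rangle]/\tau^2$$
epi-converge as $\tau\downarrow0$, then $(\partial f)'_{x,v}$ exists and is the subdifferential of the limit.

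Select $k$ coordinates and write $x=(x',x'')\in\mathbb R^{n-k}\times\mathbb R^k$. Fix $\pi\in\mathbb Q^k$ and an integer $j\ge1$. Let $E$ be the set of $x\in\Sigma_k\cap jB$ for which the projection of $\partial f(x)$ on $\mathbb R^k$ contains the closed ball of radius $1/j$ around $\pi$. Suppose $E\neq\emptyset$.

For $x,z\in E$ with $x''\ne z''$, choose $s\in\partial f(x)$ and $\tilde s\in\partial f(z)$ with
$$s''=\pi+\frac{z''-x''}{j|z''-x''|},\qquad\tilde s''=\pi .$$
Monotonicity and local boundedness of $\partial f$ give $|z''-x''|\le C|z'-x'|$. Thus $E$ is a Lipschitz graph over a subset of $\mathbb R^{n-k}$.

The function $\psi(x')=\inf_{x''}\{f(x',x'')-\langle\pi,x''\rangle\}$ is finite and convex. By Alexandrov's theorem it has a second-order expansion almost everywhere. It therefore has one at $x'$ for $\mathcal H^{n-k}$-almost every $x\in E$.

Fix such an $x$, with its subspaces $U$ and $V$, and let $v\in\partial f(x)$ have $v''=\pi$. The projection on $\mathbb R^k$ is an isomorphism on $V$. Hence $v\in\operatorname{ri}\partial f(x)$, and $P_V$ is injective on $\{0\}\times\mathbb R^k$. Moreover $\psi(x')=f(x)-\langle\pi,x''\rangle$ and $v'\in\partial\psi(x')$. For some quadratic form $Q$ and some $a>0$, we thus have
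$$\inf_{w''}\Delta_\tau(w',w'')\to Q(w')\ \text{ locally uniformly},\qquad\Delta_\tau(w)\ge a|P_Vw|/\tau .$$

It follows that $\Delta_\tau$ epi-converges to the function equal to $Q(w')$ on $U$ and $+\infty$ elsewhere. The lower bound is immediate. For the upper bound at $u\in U$, take $w_\tau=(u',w''_\tau)$ attaining the infimum to within $\tau$. Then $P_V(w_\tau-u)\to0$, and so $w_\tau\to u$.

Hence $(\partial f)'_{x,v}$ exists and has domain $U$. Discard the null sets for all the countably many choices of coordinates, $\pi$ and $j$. At each remaining $x\in\Sigma_k$, some selection of coordinates projects $V$ isomorphically, and the vectors $v$ obtained from it are dense in $\partial f(x)$. □

**Corollary 6.2.** *For every strongly convex $f:\mathbb R^n\to\mathbb R$ there is a set $N$, with $\mathcal H^{n-k}(N\cap\Sigma_k)=0$ for all $k$, such that the method of Theorem 4.2 is superlinear on every function $f-\langle v,\cdot\rangle$ whose minimizer lies outside $N$.*

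**Proof.** Strong convexity gives (A), and (B) is unaffected by linear terms. □

The exceptional set here is a set of minimizers. We do not assert that the corresponding vectors $v$ form a Lebesgue null set.

**Example 6.3.** Suppose $f$ satisfies (A) and has an *active manifold*. This means a $C^2$ manifold $\mathcal M$ through $\bar x$ on which $f$ is $C^2$, and off which the subgradients near $\bar x$ are bounded away from $0$.

Drusvyatskiy and Lewis [19] show that $\partial f$ then agrees, near $(\bar x,0)$, with $\nabla\tilde f+N_{\mathcal M}$. Here $\tilde f$ is a $C^2$ extension of $f|_{\mathcal M}$. This graph is a $C^1$ manifold, $U$ is the tangent space to $\mathcal M$ at $\bar x$, and (B) holds with $S$ a neighborhood of $0$ in $V$.

Continuity of $\partial f$ along $\mathcal M$ is not needed. For instance, Theorem 4.2 applies to
$$f(x,y)=\max\{x^2+|y|,\ \psi(x)+2|y|\}$$
for every convex $\psi$ with $0\le\psi(x)\le x^2/2$. The function $\psi$ need have no second-order expansion at $0$, although it determines all the oracle's answers in the region $|y|>x^2$.

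**Example 6.4.** Let $f_0$ be finite and convex, and let $D$ be a closed convex set. Conditions (A) and (B) make sense for $\varphi=f_0+\delta_D$, where $\delta_D$ is the indicator function. If $\varphi$ satisfies them, so does the penalty function $f=f_0+r\operatorname{dist}(\cdot,D)$ for all large $r$.

To see this, shrink $S$ to lie in the interior of a ball $\rho B$. Let $L$ be a Lipschitz constant for $f_0$ near $\bar x$, and take $r>L+\rho+1$. Near $\bar x$ we then have
$$\partial f(x)\cap\rho B=\partial\varphi(x)\cap\rho B,\qquad f(x)\ge\varphi(\operatorname{proj}_Dx)+\operatorname{dist}(x,D).$$
These relations transfer (B) and (A), respectively.

When $D$ is polyhedral and $\nabla f_0$ is differentiable, (B) for $\varphi$ follows from [1, Theorem 5.6 and Proposition 5.1]. The domain of the proto-derivative given there is the critical cone, which equals $U$ for $v\in\operatorname{ri}\partial\varphi(\bar x)$.

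The closest precedent for the linear system (4.2) is the method of Charisopoulos and Davis [9], which treats the first-order relation $\langle s,x-\bar x\rangle\approx f(x)-f(\bar x)$ as a linear equation for $\bar x$. That corresponds to the case $U=\{0\}$ of (2.4), where the relation is automatic for the subgradients supplied by the oracle. When $U$ and $V$ are both nontrivial it is not automatic, and (B) provides it only on the part of the graph that Theorem 3.1 allows us to reach.

Theorems 4.2 and 5.1 show that, with quadratic growth and the domain requirement, a somewhere dense set of subgradients is enough and the single subgradient $0$ is not. We leave open which nowhere dense sets would serve.
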